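\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\acf}{\alpha_{\mathrm{cf}}}
\newcommand{\acl}{\alpha_{\mathrm{cl}}}
\newcommand{\aol}{\alpha_{\mathrm{ol}}}
\newcommand{\asin}{\alpha_{\mathrm{sin}}}
\newcommand{\mean}{\int_{\mathbb T}}
\newcommand{\ds}{\,\frac{ds}{s}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\underline{#1:}}\ }
\newcommand{\step}[1]{\medskip\noindent\emph{#1}\ }
\newcommand{\qed}{\hfill$\square$}

\title{\bf Open-Loop Trajectories Characterize Robust Controlled Invariance\\ up to a Dimensional Factor under Symmetric Constraints}
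\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we consider linear discrete-time systems with $n$ states, whose state and input constraints are origin-symmetric convex bodies and whose additive disturbance lies in a symmetric compact convex set of dimension $d$. A disturbance sequence that hits the system at rest is called open-loop feasible if some input, chosen with knowledge of the whole sequence, meets the constraints forever. We prove that if every sinusoid is open-loop feasible, then a robust controlled invariant set exists for disturbances smaller by a factor $Cn\sqrt d$, where $C$ is an absolute constant. The set is generated by $d$ finite convex feasible trajectories of the unperturbed system, and a linear controller with no forecast enforces it. For zonotopes and ellipsoids, feasibility of all sequences gives the factor $Cn\log^2(2n)$. Finally, a system with one input and a scalar disturbance shows that a loss of $n/4$ can occur even if nonlinear feedback is allowed. For fixed $d$, the worst-case ratio between the open-loop and closed-loop disturbance margins is therefore of order exactly $n$.
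\end{abstract}

\section{Introduction}

A robust controlled invariant set certifies that constraints can be met forever in spite of disturbances \cite{bertsekas,blanchini}. Without disturbances, one trajectory is already such a certificate. Wafo Wembe and Saoud \cite{source} call a trajectory \emph{convex feasible} if it ends inside the convex hull of its past. They show that this hull is controlled invariant, and that open-loop and closed-loop convex feasibility are equivalent. They remark that their results extend, at least in part, to perturbed systems.

For perturbed systems, that equivalence becomes an exchange of quantifiers. Trajectory optimization can establish that \emph{for every disturbance sequence there is a safe input}. Invariance requires \emph{one feedback that is safe for every sequence}. In the first problem the input may depend on the infinite future of the disturbance. The two problems differ, and a bound obtained by exchanging one pair of quantifiers per time step would degenerate with the horizon. This raises the question of how much individual trajectories can say about robust invariance.

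We show that, under symmetric constraints, they determine the largest tolerable disturbance up to a factor that depends only on dimensions. The factor does not involve the system matrices, the time constants, the number of inputs or the shape of the constraints. Moreover, only sinusoids have to be tested. Either a finite convex feasible certificate exists at a given disturbance level, or one sinusoid, larger by a factor $Cn\sqrt d$, defeats every input sequence.

\textbf{Related works.}
Robust controlled invariant sets are classically computed by backward iteration \cite{bertsekas,blanchini,rungger}. The implicit sets of \cite{anevlavis} are complete without disturbances and weakly complete with them. Sufficient conditions for a disturbance to be too large for every policy are given in \cite{limits}, where the converse is listed as a direction for future work. Liu and Ozay \cite{preview} study the value of preview for safety. They compare finite with infinite preview and prove exponential convergence, with constants that depend on the system. Causal and clairvoyant controllers have been compared for quadratic costs in \cite{goel}. For peak constraints, nonlinear feedback can outperform linear feedback \cite{stoorvogel}. We know of no earlier bound, uniform over systems, on the ratio between the open-loop and closed-loop margins.

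For a system with no input and a scalar disturbance, our upper bound follows from the Boyd--Doyle comparison of peak and RMS gains \cite{boyd}. With inputs, each sinusoid may be answered by an unrelated noncausal input, and these answers have to be assembled into one causal law. We do so with two ideas from function theory: Bourgain's analytic partitions of unity \cite{bourgain}, and Carleson's smooth outer functions with prescribed boundary zeros \cite{carleson}. The versions that we need are proved below.

Under the symmetry assumption of Section~\ref{sec:prelim}, the contributions are:
\begin{itemize}
\item A characterization, up to a factor $Cn\sqrt d$, of the existence of robust controlled invariant sets by open-loop responses to sinusoids (Theorem~\ref{thm:main}).
\item The factor $Cn\log^2(2n)$ for zonotopic and ellipsoidal disturbance sets of any dimension, when all sequences are tested (Theorem~\ref{thm:zono}).
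\item A lower bound $n/4$ against arbitrary feedback, for a scalar disturbance (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:traj} states the characterizations. Section~\ref{sec:mpc} draws a consequence for model predictive control (MPC), and Section~\ref{sec:ex} gives examples. Auxiliary results and complete proofs follow the conclusion.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|$ for the operator norm, and $\oplus$ for the Minkowski sum. A set $K$ is symmetric if $K=-K$. The letters $C,c$ denote positive absolute constants, which may change from line to line. The letters $S,T$ always range over $1,2,4,8,\dots$

The mean over the unit circle $\mathbb T=\{\zeta=e^{i\theta}\}$ is denoted by $\mean$. For a scalar, vector or matrix function $f=\sum_{k\in\mathbb Z}f_k\zeta^k$ on $\mathbb T$, we put $\|f\|_2^2=\mean|f|^2$, $\|f\|_{\ell^1}=\sum_k|f_k|$ and $f'=df/d\theta$.

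\subsection{Perturbed linear discrete-time systems}
We consider the system
\begin{equation}\label{eq:sys}
x^+=Ax+Bu+w,\qquad x\in X\subset\mathbb R^n,\quad u\in U\subset\mathbb R^m,\quad w\in\alpha W,
\end{equation}
where $\alpha\ge0$ is the disturbance level.

\begin{assumption}\label{ass}
The sets $X,U,W$ are compact, convex and symmetric. The sets $X$ and $U$ have nonempty interior, and $d=\dim\operatorname{span}W\ge1$.
\end{assumption}
Nothing is assumed about $A$ and $B$.

\subsection{Robust controlled invariance}
\begin{definition}
A set $\Omega\subseteq X$ is \emph{robust controlled invariant} at level $\alpha$ if for every $x\in\Omega$ there is $u\in U$ with $Ax+Bu+\alpha W\subseteq\Omega$. The \emph{closed-loop margin} $\acl$ is the supremum of the levels at which a nonempty such set exists.
\end{definition}
This margin accounts for all causal controllers, linear or not and with or without memory. Indeed, the states reachable under a safe controller form a robust controlled invariant set.

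\section{Trajectory-based Characterizations of Robust Controlled Invariance}\label{sec:traj}

We first define the open-loop tests and the finite certificate, and then compare them.

\begin{definition}\label{def:ol}
A sequence $(w_t)_{t\ge0}$ is \emph{open-loop feasible} if there are inputs $u_t\in U$ for which the trajectory
\begin{equation}\label{eq:ol}
x_0=w_0,\qquad x_{t+1}=Ax_t+Bu_t+w_{t+1}
\end{equation}
stays in $X$. The \emph{open-loop margin} $\aol$ is the supremum of the $\alpha$ for which every sequence in $\alpha W$ is open-loop feasible. The margin $\asin$ is defined in the same way, using only the sinusoids $w_t=\alpha\cos(\theta t+\phi)\,b$ with $\theta,\phi\in\mathbb R$ and $b\in W$.
\end{definition}
In \eqref{eq:ol} the system is at rest until the first disturbance arrives. At that moment the whole future is revealed.

\begin{definition}\label{def:cf}
A \emph{convex feasible certificate} at level $\alpha$ consists of linear maps $\Phi_0,\dots,\Phi_N$ and $\Upsilon_0,\dots,\Upsilon_{N-1}$ from $\operatorname{span}W$ to $\mathbb R^n$ and $\mathbb R^m$ respectively, and of real numbers $\lambda_0,\dots,\lambda_{N-1}$, such that
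\begin{gather}
\Phi_0b=b\ \ (b\in W),\qquad \Phi_{k+1}=A\Phi_k+B\Upsilon_k,\label{eq:nom}\\
\Phi_N=\sum_{k<N}\lambda_k\Phi_k,\qquad \vartheta:=\sum_{k<N}|\lambda_k|<1,\label{eq:cf}\\
\alpha\bigoplus_{k<N}(\Phi_k,\Upsilon_k)W\subseteq(1-\vartheta)(X\times U).\label{eq:fit}
\end{gather}
The supremum of the levels at which a certificate exists is denoted by $\acf$.
\end{definition}
Thus a certificate is a family of $d$ unperturbed trajectories, one for each vector of a basis of $\operatorname{span}W$. By \eqref{eq:cf}, it ends in the relative interior of the symmetric convex hull of its past. This is the symmetric form of the condition of \cite{source}.

The next result is the easy direction. It combines the invariant Minkowski sums of \cite{rakovic} with a coefficient condition used in \cite{sznaier}.

\begin{proposition}\label{prop:easy}
Let Assumption~\ref{ass} hold. Given a certificate at level $\alpha$, put $\omega_k=1+(1-\vartheta)^{-1}\sum_{j\le k}|\lambda_j|$. Then
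\[
\Omega=\alpha\bigoplus_{k<N}\omega_k\Phi_kW
\]
contains $\alpha W$ and is robust controlled invariant at level $\alpha$. A linear dynamic state feedback keeps every trajectory starting in $\alpha W$ inside $\Omega$, with inputs in $U$. Moreover,
\[
\acf\le\acl\le\aol\le\asin .
\]
\end{proposition}

Our main result closes this chain of inequalities.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every system \eqref{eq:sys} satisfying Assumption~\ref{ass} has
\[
\asin\le Cn\sqrt d\;\acf .
\]
\end{theorem}
\head{Proof sketch}
Duality replaces the constraints by a Euclidean norm. In the coordinates of the associated linear-quadratic regulator, the closed-loop matrix $F$ is a contraction. An analytic partition of unity sorts the frequencies by the delay they undergo, and turns the responses to sinusoids into the bound $\sum_k|(F^\top)^kb|^2\le Cn$ for $b\in W$. We then correct the impulse response of the regulator, one time scale at a time. Notch filters keep each correction from exciting slower modes. The corrected response has $\ell^1$ gain $O(n\sqrt d)$ and is eventually convex feasible.

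\medskip
When all sequences are tested, the factor $\sqrt d$ can be replaced by a polylogarithm for the usual disturbance sets. Recall that a zonotope is a finite sum $\bigoplus_i[-b_i,b_i]$ of segments, such as a box.

\begin{theorem}\label{thm:zono}
There is an absolute constant $C$ such that, if Assumption~\ref{ass} holds and $W$ is a zonotope or an ellipsoid, then
\[
\aol\le Cn\log^2(2n)\,\acf .
\]
\end{theorem}
\head{Proof sketch}
We keep the same corrected response. Gaussian averages of support functions then bound the contributions of all the generators $b_i$ at once.

\section{Application to MPC}\label{sec:mpc}

A certificate at level $\alpha$ and a continuous cost $\ell$ define the following scheme. At state $x$, apply a minimizer $u$ of
\begin{equation}\label{eq:mpc}
\min_{u,\,v_0,\dots,v_{N-1}}\ \ell(x,u)\quad\text{s.t.}\quad (x,u)=\sum_{k<N}(\Phi_k,\Upsilon_k)v_k,\quad v_k\in\alpha\omega_kW .
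\end{equation}
Its constraints are convex and it uses no forecast.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold. Suppose that some controller, for instance an MPC scheme with an exact forecast of unlimited length, meets the constraints for every $x_0\in W$ and every disturbance sequence in $W$. Then for each $\alpha<1/(Cn\sqrt d)$ there is a certificate for which \eqref{eq:mpc} is feasible on $\alpha W$, meets the constraints, and is recursively feasible under all disturbances in $\alpha W$.
\end{corollary}

\section{Examples}\label{sec:ex}

\subsection{The factor $n$ is necessary}
Let $\varepsilon_j=24^{-j}$, write $x^{(0)}=u$, and consider the cascade
\begin{equation}\label{eq:cascade}
(x^{(j)})^+=(1+\varepsilon_j)x^{(j)}-\varepsilon_jx^{(j-1)}+(-1)^{j-1}\varepsilon_j\eta,\qquad j=1,\dots,n,
\end{equation}
with $X=[-2n,2n]^n$, $U=[-1,1]$ and a scalar disturbance $|\eta|\le\alpha$.

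\begin{theorem}\label{thm:lower}
The system \eqref{eq:cascade} has $\acl\le1/n$ and $\aol\ge1/4$.
\end{theorem}
\head{Proof sketch}
Under feedback, each stage uses up an amount $\alpha$ of the authority that it receives from the previous one. With a forecast, each unstable mode has to be positioned only once, and the modes can be served in disjoint time windows.

\medskip
One can append $d-1$ decoupled states that copy further disturbance channels. Hence, for each fixed $d$, the supremum of $\aol/\acl$ over systems with $\aol>0$ is of order $n$ as $n\to\infty$. The example also shows that Theorem~\ref{thm:zono} is optimal up to its logarithmic factor.

\subsection{The initial state must not depend on the future}
Take $x^+=2x+u+w$ with $X=W=[-1,1]$ and $U=[-\varepsilon,\varepsilon]$. If $r=\sup_\Omega|x|$ for an invariant set $\Omega$, then $2r-\varepsilon+\alpha\le r$, so $\acl\le\varepsilon$. Yet every sequence in $W$ has the safe trajectory $x_t=-\sum_{k\ge1}2^{-k}w_{t+k}$, with $u=0$. No uniform bound can therefore hold if $x_0$ is left free in \eqref{eq:ol}.

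\subsection{Symmetry cannot be dropped}
Add a fuel counter to the last system: $x^+=2x+u_1+w$ and $y^+=y+u_2$, with $X=[-1,1]^2$, $U=\{|u_1|\le u_2\le1\}$ and $|w|\le\alpha$. One input of size at most $4\alpha$ at time $0$ puts $x$ on the trajectory above. Thus $\aol\ge1/4$. On the other hand, the closure of a robust controlled invariant set is again one. Its subset on which $y$ is maximal would have to be invariant with $u=0$, which is impossible for $\alpha>0$. Thus $\acl=0$.

\section{Conclusion}
Under symmetric constraints, the equivalence between open-loop and closed-loop feasibility survives disturbances up to a dimensional factor. Sinusoids suffice as tests, and convex feasible trajectories suffice as certificates. For a fixed number of disturbance channels, the best factor is of order $n$. We leave open whether the factor $\sqrt d$ in Theorem~\ref{thm:main} and the logarithms in Theorem~\ref{thm:zono} can be removed.

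\section{Auxiliary results}

\subsection{Hankel operators of finite rank}
In the next two lemmas, $\hat A$ is an $n\times n$ matrix of spectral radius less than $1$, and $\hat B,\hat C$ are matrices of compatible sizes. The second lemma is a variant of the inequality of \cite{boyd}.

\begin{lemma}\label{lem:rank}
Let $g_k=\hat C\hat A^{k-1}\hat B$ for $k\ge1$. Then
\[
\sum_S\Big(S\sum_{S\le k<2S}|g_k|^2\Big)^{1/2}\le C\sqrt n\,\Big(\sum_kk|g_k|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:bd}
Let $g_k=\hat C\hat A^{k}\hat B$ for $k\ge0$. Suppose that $\sum_{i\ge0}|\sum_{j\ge0}\xi_jg_{i+j}b|^2\le2\sum_j|\xi_j|^2$ for all $b\in W$ and all scalar sequences $\xi\in\ell^2$. Then there are factorizations $g_k=N_kR_k$ with
\[
\sum_k|N_k|\max_{b\in W}|R_kb|\le3n .
\]
\end{lemma}

\subsection{Notch filters}
For points $a_1,\dots,a_n$ of the open unit disc, define
\begin{equation}\label{eq:tau}
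\tau(\zeta)=\sum_{j=1}^n\frac{1-|a_j|^2}{|1-a_j\zeta|^2},\qquad\text{so that}\qquad\mean\tau=n .
\end{equation}

\begin{lemma}\label{lem:notch}
There are powers of two $T_S\ge S$ with $\sum_{S:\,T_S>S}T_S/S\le Cn$, and bounded analytic functions $\chi_S$ on the disc with absolutely continuous boundary values, such that:
\begin{itemize}
\item[(a)] $|\chi_S|\le1$ and $|\chi_S|\tau\le CT_S$ on $\mathbb T$;
\item[(b)] $\int_J|\chi_S'|^2d\theta\le CT_S^2/S$ for every interval $J$ of length $1/S$;
\item[(c)] $\chi_S$ has no zero in the open disc, and $|\chi_S|\ge c$ on the circle of radius $1-1/(2S)$.
\end{itemize}
\end{lemma}

\section{Proofs}

\head{Proof of Lemma \ref{lem:rank}}
Consider the operator $\Gamma:(\xi_j)_{j\ge0}\mapsto(\sum_j\xi_jg_{i+j+1})_{i\ge0}$ from scalar $\ell^2$ to matrix-valued $\ell^2$. It depends on $\xi$ only through $\sum_j\xi_j\hat A^j$. By the Cayley--Hamilton theorem, its rank is at most $n$. Its Hilbert--Schmidt norm is $\Delta=(\sum_kk|g_k|^2)^{1/2}$, so its nuclear norm is at most $\sqrt n\Delta$.

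For $S\ge4$, let $\Gamma_S$ be the block with $i,j\in[S/4,2S)$. Every $g_k$ with $S\le k<2S$ occurs in it at least $S/4$ times, once for each $i\in[S/4,S/2)$. So the $S$-th term of the sum is at most twice the Hilbert--Schmidt norm of $\Gamma_S$. Blocks with the same value of $\log_2S$ modulo $3$ use disjoint rows and disjoint columns, so their nuclear norms add up to at most that of $\Gamma$. The terms with $S\ge4$ thus contribute at most $6\sqrt n\Delta$. The other two contribute at most $2\Delta$. \qed

\head{Proof of Lemma \ref{lem:bd}}
After removing unobservable states and changing basis, we may assume that $\hat A^*\hat A+\hat C^*\hat C=I$. Then $|y|^2=\sum_k|\hat C\hat A^ky|^2$ for all $y$, and the numbers $r_j=|\hat C\hat A^j|$ satisfy $\sum_jr_j^2\le n$. The hypothesis says that $\mathcal R_b=[\hat Bb,\hat A\hat Bb,\dots]$ has operator norm at most $\sqrt2$. Hence
\[
|\hat A^j\hat Bb|^2=\sum_k|\hat C\hat A^{j+k}\hat Bb|^2=|\hat C\hat A^j\mathcal R_b|^2\le2r_j^2 .
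\]
Take $N_k=\hat C\hat A^{\lceil k/2\rceil}$ and $R_k=\hat A^{\lfloor k/2\rfloor}\hat B$. The sum is at most $\sqrt2\sum_j(r_j^2+r_jr_{j+1})\le2\sqrt2\,n$. \qed

\head{Proof of Lemma \ref{lem:notch}}
We view functions on $\mathbb T$ as $2\pi$-periodic functions of $\theta$.

\step{Step 1: The zeros.}
Let $\Lambda$ consist of the arguments of the nonzero $\bar a_j$, together with $n$ points that cut the circle into arcs on which $\int\tau\,d\theta=2\pi$. There are at most $2n$ points per period. Suppose that $\theta$ is at distance $r>0$ from $\Lambda$. Then $|1-a_je^{i\theta}|\ge r/\pi$ for all $j$, so $\tau\ge\tau(\theta)/(1+\pi)^2$ on $(\theta-r,\theta+r)$. This interval lies in one arc. Therefore
\begin{equation}\label{eq:taudist}
\tau(\theta)\le C/\operatorname{dist}(\theta,\Lambda).
\end{equation}

\step{Step 2: The scales.}
Let $l_i$ be the lengths of the gaps of $\Lambda$ in one period, and put
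\[
\nu(T)=\sum_{i:\,Tl_i<1}\sqrt{Tl_i}.
\]
Summing one geometric series per gap gives $\sum_T\nu(T)\le Cn$. Let $T_S$ be the least $T\ge S$ with $\nu(T)\le T/S$. If $T_S=T>S$, then $T/S<2\nu(T/2)$. For fixed $T$, the ratios $T/S$ of all such $S$ are distinct powers of two, so their sum is at most $4\nu(T/2)$. Hence $\sum_{T_S>S}T_S/S\le Cn$.

\step{Step 3: The modulus.}
Fix $S$, and write $T=T_S$ and $\delta(\theta)=\min\{\operatorname{dist}(\theta,\Lambda),1/T\}$. On a gap $(\theta_1,\theta_2)$, put
\[
\varphi(\theta)=\log\Big(1+\frac1{T^2(\theta-\theta_1)^2}+\frac1{T^2(\theta_2-\theta)^2}\Big).
\]
Direct computation gives
\begin{equation}\label{eq:phi}
e^{-\varphi}\le(T\delta)^2\le1,\qquad|\varphi'|\le C/\delta,\qquad|\varphi''|\le C/\delta^2,\qquad\varphi^2\le C(T\delta)^{-1/2}.
\end{equation}
In a gap of length $l$, the integral of $(T\delta)^{-1/2}$ over $\{\delta<1/T\}$ is at most $4\min\{1,\sqrt{Tl}\}/T$. An interval $J$ of length $1/S$ meets at most $T/S+2$ gaps with $Tl\ge1$, and at most one periodic copy of each shorter gap. Since $\nu(T)\le T/S$, we obtain
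\begin{equation}\label{eq:local}
\int_J\varphi^2d\theta\le C\Big(\frac1S+\frac{T/S+2+\nu(T)}T\Big)\le\frac CS .
\end{equation}

Let $\chi=\chi_S$ be the outer function with boundary values $e^{-\varphi-i\tilde\varphi}$, where $\tilde\varphi$ is the conjugate function. Property (a) follows from \eqref{eq:taudist} and \eqref{eq:phi}. Inside the disc, $-\log|\chi|$ is the Poisson integral of $\varphi$. At radius $1-1/(2S)$ the Poisson kernel is at most $CS/(1+S^2t^2)$ for $|t|\le\pi$. Since $\int_J\varphi\,d\theta\le C/S$ by \eqref{eq:local}, property (c) follows.

\step{Step 4: The derivative.}
Off $\Lambda$, both $\varphi$ and $\tilde\varphi$ are smooth, and
\[
\tilde\varphi'(\theta)=\frac1{4\pi}\int_0^\pi\frac{2\varphi(\theta)-\varphi(\theta+t)-\varphi(\theta-t)}{\sin^2(t/2)}\,dt .
\]
By the bound on $\varphi''$, the range $t\le\delta/2$ contributes at most $C/\delta$. Put $K_T(t)=T/(1+T^2t^2)$. For $t>\delta/2$ we have $t^{-2}\le5T(T\delta)^{-2}K_T(t)$. So this range contributes at most $C\varphi/\delta+CT(T\delta)^{-2}\,K_T*\varphi$. With \eqref{eq:phi}, this gives
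\[
|\chi'|\le e^{-\varphi}(|\varphi'|+|\tilde\varphi'|)\le CT\,(1+\varphi+K_T*\varphi).
\]
Since $\int_{\mathbb R}K_T=\pi$, Minkowski's inequality and \eqref{eq:local} give (b). Finally, $\chi$ tends to $0$ at the points of $\Lambda$, is smooth between them, and has an integrable derivative. It is therefore absolutely continuous. \qed

\head{Proof of Proposition \ref{prop:easy}}
Note that $1\le\omega_k\le\omega_{N-1}=(1-\vartheta)^{-1}$. In particular, $\alpha W\subseteq\Omega$. Let $x=\sum_k\Phi_kv_k$ with $v_k\in\alpha\omega_kW$, and put $u=\sum_k\Upsilon_kv_k$. By \eqref{eq:fit}, $(x,u)\in X\times U$. By \eqref{eq:nom} and \eqref{eq:cf}, we have $Ax+Bu+w=\sum_k\Phi_kv_k^+$, where
\begin{equation}\label{eq:ctrl}
v_0^+=w+\lambda_0v_{N-1},\qquad v_k^+=v_{k-1}+\lambda_kv_{N-1}\quad(k\ge1).
\end{equation}
For $w\in\alpha W$, the definition of $\omega_k$ gives $v_k^+\in\alpha\omega_kW$. So $\Omega$ is robust controlled invariant, and $\acf\le\acl$. With $w=x^+-Ax-Bu$ and the initial value $v=(x_0,0,\dots,0)$, the recursion \eqref{eq:ctrl} is the required linear feedback.

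Now let $\Omega$ be any nonempty robust controlled invariant set at level $\alpha$. By convexity and symmetry, so is the convex hull of $\Omega\cup(-\Omega)$. This hull contains $y+\alpha W$ and $-y+\alpha W$ for some $y$, and hence contains $\alpha W$. Every sequence in $\alpha W$ is then open-loop feasible, so $\acl\le\aol$. The last inequality is immediate. \qed

\head{Proof of Theorem \ref{thm:main}}
After rescaling $W$, it suffices to assume that all sinusoids at level $1$ are open-loop feasible and to prove that $\acf\ge c/(n\sqrt d)$. Taking real and imaginary parts, each complex sinusoid $w_t=\zeta^tb$, with $\zeta\in\mathbb T$ and $b\in W$, has a trajectory \eqref{eq:ol} whose real and imaginary parts meet the constraints.

\step{Step 1: Reductions.}
We may assume that $(A,B)$ is stabilizable. To see this, let $\mathcal V$ be the sum of the reachable subspace and the stable invariant subspace of $A$. The map $\bar A$ induced on $\mathbb R^n/\mathcal V$ has only eigenvalues of modulus at least $1$. Suppose that some $b\in W$ has a nonzero image $\bar b$. On the complex span of the vectors $\bar A^k\bar b$, the map $\bar A$ has a left eigenvector $p$, with eigenvalue $\lambda$, and necessarily $p(\bar b)\ne0$. For $\zeta=\lambda/|\lambda|$, the sinusoid $\zeta^tb$ gives $|p(\bar x_t)|\ge(t+1)|p(\bar b)|$ for any input, a contradiction. So $W\subset\mathcal V$, and we restrict the system to $\mathcal V$.

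Call a \emph{response} an absolutely summable real matrix sequence $(\Phi_k,\Upsilon_k)_{k\ge0}$ with $\Phi_0=I$ and $\Phi_{k+1}=A\Phi_k+B\Upsilon_k$. Choose $q_1,\dots,q_r$ such that
\[
X\times U\subseteq\{y:\ |q_j^\top y|\le1\text{ for all }j\}\subseteq2(X\times U).
\]
On the convex set of responses, define the nonnegative convex functions
\[
\mathcal J_j=\sum_k\max_{b\in W}|q_j^\top(\Phi_k,\Upsilon_k)b| .
\]
We claim that $\acf\ge1/(6\Gamma)$ whenever $\Gamma>0$ has the following property:
\begin{equation}\label{eq:goal}
\text{for each probability vector $\mu$ with positive entries, some response has }\textstyle\sum_j\mu_j\mathcal J_j\le\Gamma.
\end{equation}
First, some response has $\mathcal J_j<3\Gamma$ for all $j$. Otherwise, separation of convex sets in $\mathbb R^r$ gives a probability vector $\mu'$ with $\sum_j\mu_j'\mathcal J_j\ge3\Gamma$ for every response. The average of $\mu'$ and the uniform vector then violates \eqref{eq:goal}.

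For this response, all the sums $\bigoplus_{k<N}(\Phi_k,\Upsilon_k)W$ lie in $6\Gamma(X\times U)$. The span of the matrices $\Phi_k$ has a basis consisting of finitely many of them, and $\Phi_N\to0$. Hence \eqref{eq:cf} holds for large $N$ with $\vartheta$ arbitrarily small. This proves the claim.

It remains to prove \eqref{eq:goal} with $\Gamma=Cn\sqrt d$. Fix $\mu$, and put
\[
M=\Big(\sum_j\mu_jq_jq_j^\top\Big)^{1/2},\qquad z=M(x,u),\qquad e_j=M^{-1}q_j .
\]
Then $|z|\le1$ on $X\times U$, and $\sum_j\mu_je_je_j^\top=I$. On complex matrices, define the seminorm $[Z]=\sum_j\mu_j\max_{b\in W}|e_j^\top Zb|$. With $Z_k=M(\Phi_k,\Upsilon_k)$, the quantity in \eqref{eq:goal} is $\sum_k[Z_k]$. By Cauchy--Schwarz,
\begin{equation}\label{eq:fact}
[NR]\le|N|\max_{b\in W}|Rb| .
\end{equation}

\step{Step 2: A normal form.}
We use the standard solution of the linear-quadratic problem for a stabilizable pair and a positive definite stage cost. There are $P\succ0$, $Q\succ0$ and $K$, with $A+BK$ Schur stable, such that
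\[
|z|^2+(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+(u-Kx)^\top Q(u-Kx)\quad\text{for all }x,u .
\]
Choose state coordinates in which $P=I$, and put $v=Q^{1/2}(u-Kx)$. The system becomes $x^+=Fx+Gv+w$, $z=Hx+Dv$, where $F$ is Schur stable and
\begin{equation}\label{eq:iso}
\begin{pmatrix}F&G\\H&D\end{pmatrix}\ \text{is an isometry.}
\end{equation}
Write $L=F^\top$. The transpose of an isometry is a contraction, so $FF^\top+GG^\top\preceq I$. Hence
\begin{equation}\label{eq:co}
\|L\|\le1,\qquad\sum_{k\ge0}|G^\top L^ky|^2\le|y|^2 .
\end{equation}
Define
\[
Y(\zeta)=H(I-\zeta F)^{-1},\qquad\Theta(\zeta)=D+\zeta Y(\zeta)G,\qquad\psi(\zeta)=\sum_{k\ge1}G^\top L^{k-1}\zeta^{-k}.
\]
In generating functions, \eqref{eq:ol} reads $z=Yw+\Theta v$. On $\mathbb T$, property \eqref{eq:iso} gives
\begin{equation}\label{eq:ident}
\Theta^*\Theta=I,\qquad Y^*Y=(I-\bar\zeta L)^{-1}+\zeta F(I-\zeta F)^{-1},\qquad\Theta^*Y=\psi .
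\end{equation}
For the first identity, apply the isometry to $(x,v)$ with $x=\zeta(I-\zeta F)^{-1}Gv$. The second follows from $H^\top H=(I-\zeta F)+(I-\bar\zeta L)\zeta F$. The third follows from the second and $D^\top H=-G^\top F$.

Let $\tau$ be the function \eqref{eq:tau} for the eigenvalues of $F$. Taking traces in \eqref{eq:ident} gives $|Y|^2=\tau$. The same computation with $I-FF^\top\succeq GG^\top$ gives $|(I-\zeta F)^{-1}G|^2\le\tau$. Since $d\Theta/d\zeta=H(I-\zeta F)^{-2}G$, we have
\begin{equation}\label{eq:delay}
|Y|^2=\tau,\qquad\|\Theta'\|\le\tau\qquad\text{on }\mathbb T .
\end{equation}
By \eqref{eq:ident}, every scalar $f$ analytic near the closed disc satisfies
\begin{equation}\label{eq:calc}
f(L)=\mean f\,Y^*Y=\mean f\,(I-\bar\zeta L)^{-1}.
\end{equation}
In particular, $y\mapsto Yy$ is an isometry into $L^2(\mathbb T)$, its adjoint $g\mapsto\mean Y^*g=\sum_{t\ge0}L^tH^\top g_t$ is a contraction, and $\|f(L)\|\le\max_{\mathbb T}|f|$.

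\step{Step 3: Two consequences of feasibility.}
Put $Y_\perp=(I-\Theta\Theta^*)Y=Y-\Theta\psi$. The sinusoid $w_t=\bar\zeta^tb$ has a trajectory with $|z_t|\le\sqrt2$ and $v_t$ bounded. Evaluate $z=Yw+\Theta v$ at $\rho\zeta$, multiply by $1-\rho$, and let $\rho\uparrow1$ along a subsequence. This gives a vector $v_*$ with $|Y(\zeta)b+\Theta(\zeta)v_*|\le\sqrt2$. Projecting orthogonally to the range of $\Theta(\zeta)$, we get
\begin{equation}\label{eq:perp}
|Y_\perp(\zeta)b|\le\sqrt2\qquad(\zeta\in\mathbb T,\ b\in W).
\end{equation}
Next, \eqref{eq:iso} shows that every trajectory satisfies $x_t=L(x_{t+1}-w_{t+1})+H^\top z_t$. For a bounded trajectory with $x_0=w_0$, iteration gives
\begin{equation}\label{eq:moment}
\sum_{t\ge0}L^tw_t=\sum_{t\ge0}L^tH^\top z_t .
\end{equation}

\step{Step 4: The main estimate.}
We show that
\begin{equation}\label{eq:key}
\sum_{k\ge0}|L^kb|^2\le Cn\qquad(b\in W).
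\end{equation}
Let $h$ be analytic in the disc, with $\operatorname{Re}h=\sqrt\tau$ on $\mathbb T$ and $h(0)>0$. The function $\tau$ is positive, real analytic and even in $\theta$. So $h$ has real Taylor coefficients, and it is analytic with positive real part near the closed disc. By Parseval's identity, $\mean|h|^2\le2n$. For $s>0$, put
\[
\beta_s=\frac s{s+h},\qquad\gamma_s=\frac h{s+h},\qquad f_s=\beta_s^3\gamma_s^3 .
\]
We have $|s+h|^2\ge s^2+|h|^2$. Hence, on $\mathbb T$, $|\beta_s|\le1$, $|\gamma_s|\le1$, $|\beta_s|^2\tau\le s^2$, and
\begin{equation}\label{eq:ints}
\int_0^\infty|\beta_s\gamma_s|^2\ds\le\frac12,\qquad\int_0^\infty s^2|\gamma_s|^3\ds\le|h|^2,\qquad30\int_0^\infty f_s\ds=1 .
\end{equation}
The last identity is a Beta integral for $h>0$, and extends to $\operatorname{Re}h>0$ by analytic continuation. The integral converges uniformly on $\mathbb T$. Setting $\varrho(s)=s^2\mean|\gamma_s|^3$, we get
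\begin{equation}\label{eq:rho}
\varrho(s)\le2n,\qquad\int_0^\infty\varrho(s)\ds\le2n .
\end{equation}

By \eqref{eq:calc}, the vectors $L^k\beta_s(L)y$ are Fourier coefficients of $\beta_sY^*Yy$. Bessel's inequality and \eqref{eq:delay} give
\[
\sum_{k\ge0}|L^k\beta_s(L)y|^2\le\mean|\beta_s|^2\tau|Yy|^2\le s^2|y|^2 .
\]
The terms are nonincreasing, so $\|L^k\beta_s(L)\|\le s/\sqrt{k+1}$. Splitting the power of $L$ into two halves yields
\begin{equation}\label{eq:decay}
\|L^k\beta_s(L)^2\|\le\min\{1,\,2s^2/(k+1)\}.
\end{equation}

Apply \eqref{eq:moment} to $w_t=\bar\zeta^tb$. The left side is $(I-\bar\zeta L)^{-1}b$. On the right side, the terms with $T-1\le t<2T-1$ add up to $L^{T-1}y_T$, where $|y_T|\le\sqrt{2T}$ by the contraction property in Step~2. Therefore
\begin{equation}\label{eq:res}
|\beta_s(L)^2(I-\bar\zeta L)^{-1}b|\le\sum_T\min\{1,2s^2/T\}\sqrt{2T}\le Cs\qquad(\zeta\in\mathbb T).
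\end{equation}
By \eqref{eq:calc}, the vectors $y_{k,s}=L^k\gamma_s(L)^2\beta_s(L)^2b$ are Fourier coefficients of $\gamma_s^2$ times the function in \eqref{eq:res}. So
\[
\sum_k|y_{k,s}|^2\le Cs^2\mean|\gamma_s|^4\le C\varrho(s).
\]
Finally, \eqref{eq:calc} and \eqref{eq:ints} give
\[
L^kb=30\mean Y^*\Big(\int_0^\infty\beta_s\gamma_s\,Yy_{k,s}\ds\Big).
\]
Use the contraction property, then Cauchy--Schwarz in $s$, and then the isometry property. This gives $|L^kb|^2\le450\int_0^\infty|y_{k,s}|^2\,ds/s$. Summing over $k$ and using \eqref{eq:rho} proves \eqref{eq:key}.

\step{Step 5: Construction of the response.}
Let $\psi^S$ be the part of the series $\psi$ with $S\le k<2S$. Take $T_S$ and $\chi_S$ from Lemma~\ref{lem:notch}, and let $g_S$ be the principal part at $0$ of $\psi^S/\chi_S$. It is a matrix polynomial in $1/\zeta$ of degree less than $2S$. The function $\chi_Sg_S-\psi^S$ is analytic and bounded in the disc.

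Let $R$ be any constant matrix with $n$ rows. On the circle of radius $\rho=1-1/(2S)$, taking the principal part does not increase the $L^2$ norm. Also, the $L^2$ norm of $g_SR$ on $\mathbb T$ is at most its norm on that circle. By (c),
\[
\|g_SR\|_2\le C\rho^{-2S}\|\psi^SR\|_2\le C\|\psi^SR\|_2 .
\]
Write $g=g_SR$, so that $\|g'\|_2\le2S\|g\|_2$. On an interval $J$ of length $1/S$,
\[
\sup_J|g|^2\le2S\int_J|g|^2d\theta+S^{-1}\int_J|g'|^2d\theta .
\]
Covering the circle by such intervals and using (b) gives $\|\chi_S'g\|_2\le CT_S\|g\|_2$. Together with (a) and \eqref{eq:delay}, this shows that
\[
\|\Theta\chi_Sg\|_2\le\|g\|_2,\qquad\|(\Theta\chi_Sg)'\|_2\le CT_S\|g\|_2 .
\]
By Cauchy--Schwarz, every absolutely continuous $f$ satisfies $\|f\|_{\ell^1}^2\le C(T\|f\|_2^2+T^{-1}\|f'\|_2^2)$ for $T\ge1$. Hence
\begin{equation}\label{eq:piece}
\|\Theta\chi_Sg_SR\|_{\ell^1}\le C\sqrt{T_S}\,\|\psi^SR\|_2 .
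\end{equation}

Now put
\begin{equation}\label{eq:Z}
Z=Y_\perp+\sum_S\Theta\chi_Sg_S .
\end{equation}
The series converges in $\ell^1$ by \eqref{eq:piece}, because $T_S\le CnS$ and the coefficients of $\psi$ decay geometrically. Multiplying by $\Theta^*$ shows that $V=\sum_S(\chi_Sg_S-\psi^S)$ also converges in $\ell^1$. This function has no negative Fourier coefficients, and $Z=Y+\Theta V$. So the real parts of the coefficients $M^{-1}Z_k$ form a response. Taking real parts does not increase $[\,\cdot\,]$, so it suffices to bound $\sum_k[Z_k]$.

\step{Step 6: The cost.}
For $k\ge0$, the coefficient of $\zeta^k$ in $Y_\perp=Y-\Theta\psi$ has the form $HF^k\hat B$, and that of $\zeta^{-k-1}$ has the form $\hat CL^k$. For either half, the Hankel operator in Lemma~\ref{lem:bd} is a compression of multiplication by $Y_\perp b$. By \eqref{eq:perp}, its norm is at most $\sqrt2$. Lemma~\ref{lem:bd} and \eqref{eq:fact} show that $Y_\perp$ contributes at most $6n$ to $\sum_k[Z_k]$.

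By John's theorem \cite{john} for the minimal ellipsoid of the symmetric body $W$, there are finitely many $b_i\in W$ and $c_i>0$, with $\sum_ic_i=d$, such that $W\subseteq\{E\xi:|\xi|\le1\}$ for the matrix $E$ with columns $\sqrt{c_i}\,b_i$. Then $[N]\le|NE|$ for every $N$. Put $\sigma_S=\sqrt S\,\|\psi^SE\|_2$. By \eqref{eq:piece}, Cauchy--Schwarz and Lemma~\ref{lem:notch},
\begin{equation}\label{eq:cost}
\sum_k[Z_k]\le6n+C\sum_S\sqrt{T_S/S}\;\sigma_S\le6n+C\sum_S\sigma_S+C\sqrt n\Big(\sum_S\sigma_S^2\Big)^{1/2}.
\end{equation}
By \eqref{eq:co} and \eqref{eq:key},
\[
\sum_S\sigma_S^2\le\sum_{k\ge1}k|G^\top L^{k-1}E|^2\le\sum_{j\ge0}|L^jE|^2\le Cnd .
\]
Lemma~\ref{lem:rank} then gives $\sum_S\sigma_S\le Cn\sqrt d$. This proves \eqref{eq:goal} with $\Gamma=Cn\sqrt d$. \qed

\head{Proof of Theorem \ref{thm:zono}}
An ellipsoid lies between some zonotope $W'$ and $2W'$. So we may assume that $W=\bigoplus_i[-b_i,b_i]$, and that every sequence in $W$ is open-loop feasible. The whole previous proof applies, and we keep its notation and the function \eqref{eq:Z}. We must prove \eqref{eq:goal} with $\Gamma=Cn\log^2(2n)$.

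We now have $[N]\le\sum_i|Nb_i|$. Using \eqref{eq:piece} with $R=b_i$, we see that \eqref{eq:cost} also holds with $\sigma_S=\sqrt S\sum_i\|\psi^Sb_i\|_2$. By \eqref{eq:ints},
\begin{equation}\label{eq:split}
\sigma_S\le30\int_0^\infty\sigma(S,s)\ds,\qquad\text{where}\quad\sigma(S,s)=\sqrt S\sum_i\|\psi^Sf_s(L)b_i\|_2 .
\end{equation}

\step{Step 1: Gaussian averages.}
For every sequence in $W$, identity \eqref{eq:moment} holds with some $|z_t|\le1$. Taking support functions gives $\sum_{k,i}|p^\top L^kb_i|\le\sum_t|p^\top L^tH^\top|$ for all $p\in\mathbb R^n$. Let $N$ be a real matrix, put $p=N^\top\xi$ with $\xi$ standard Gaussian, and take expectations. We obtain
\begin{equation}\label{eq:gauss}
\sum_{k\ge0}\sum_i|NL^kb_i|\le\sqrt{\pi/2}\,\sum_{t\ge0}|NL^tH^\top| .
\end{equation}
Note that $f_s(L)$ is a real matrix.

\step{Step 2: The filtered output.}
Fix $s$ and put $r_t=|L^tf_s(L)H^\top|$, a nonincreasing sequence. The matrix $f_s(L)H^\top=\mean f_sY^*$ has $n$ rows and operator norm at most $\|f_s\|_2$. So $r_0^2\le n\varrho(s)/s^2$. For $\kappa=\beta_s\gamma_s^3$, Bessel's inequality gives
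\[
\sum_t|L^t\kappa(L)H^\top|^2\le\mean|\kappa|^2\tau\le\varrho(s),
\]
so the $t$-th term is at most $\varrho(s)/(t+1)$. Write $f_s=\beta_s^2\kappa$, split the power of $L$ into two halves, and use \eqref{eq:decay}. Together with the bound on $r_0$, this yields
\[
\sqrt T\,r_{T-1}\le C\sqrt{\varrho(s)}\,\min\{\sqrt{nT}/s,\ 1,\ s^2/T\}.
\]
Summing over powers of two gives
\begin{equation}\label{eq:sums}
\sum_T\sqrt T\,r_{T-1}\le C\sqrt{\varrho(s)}\log(2n),\qquad\sum_tr_t\le\sum_TT\,r_{T-1}\le Cs\sqrt{\varrho(s)} .
\end{equation}

\step{Step 3: Three bounds.}
We claim that
\begin{equation}\label{eq:three}
\sigma(S,s)\le C\sqrt{\varrho(s)}\,\min\big\{\log(2n),\ s/\sqrt S,\ n^{3/2}\sqrt S/s\big\}.
\end{equation}

For the first bound, let $N$ be the stack of the matrices $G^\top L^jf_s(L)$, $0\le j<2S$. For each $k<S$ we have $|NL^kb_i|\ge\|\psi^Sf_s(L)b_i\|_2$. So the left side of \eqref{eq:gauss} is at least $\sqrt S\,\sigma(S,s)$. By \eqref{eq:co}, $\sum_{t\ge T-1}|NL^tH^\top|^2\le2Sr_{T-1}^2$. Hence the terms $|NL^tH^\top|$ with $T-1\le t<2T-1$ add up to at most $\sqrt{2ST}\,r_{T-1}$. Now use \eqref{eq:sums}.

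For the other two bounds, put $m_k=\sum_i|L^kf_s(L)b_i|$. This sequence is nonincreasing, and $\sigma(S,s)\le\sqrt S\,m_{S-1}$ by \eqref{eq:co}. Taking $N=f_s(L)$ in \eqref{eq:gauss} gives $S\,m_{S-1}\le Cs\sqrt{\varrho(s)}$, which is the second bound.

Finally, \eqref{eq:calc} and \eqref{eq:res} give $|f_s(L)b|\le Cs\mean|\gamma_s|^3=C\varrho(s)/s$ for all $b\in W$. Summing over the $n$ coordinates gives $m_0\le Cn\varrho(s)/s$. Since $\varrho(s)\le2n$, the third bound follows.

\step{Step 4: Summation.}
The minimum in \eqref{eq:three} has sum over $S$ at most $C\log^2(2n)$, and so is its integral against $ds/s$. By \eqref{eq:split}, Cauchy--Schwarz and \eqref{eq:rho},
\[
\Big(\sum_S\sigma_S^2\Big)^{1/2}\le C\sqrt n\log^2(2n),\qquad\sum_S\sigma_S\le C\log^2(2n)\int_0^\infty\sqrt{\varrho(s)}\ds .
\]
In view of \eqref{eq:cost}, it remains to bound the last integral by $Cn$.

We use the Lorentz norm $\|f\|_{2,1}=\int_0^\infty\operatorname{meas}\{|f|>t\}^{1/2}dt$ on $\mathbb T$. It satisfies the triangle inequality. Conjugation is bounded for it, by the theorem of M.~Riesz and Marcinkiewicz interpolation \cite{bennett}. Split $\mathbb T$ into the sets $E_l=\{2^{l-1}<|h|\le2^l\}$, $l\in\mathbb Z$, and use $|\gamma_s|\le\min\{1,|h|/s\}$. This gives
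\[
\int_0^\infty\sqrt{\varrho(s)}\ds\le\sum_l\operatorname{meas}(E_l)^{1/2}\int_0^\infty\min\{1,2^l/s\}^{3/2}ds\le C\|h\|_{2,1}\le C\|\sqrt\tau\|_{2,1}.
\]
After a rotation, the square root of the $j$-th term of $\tau$ is at most $C\sqrt\varepsilon/(\varepsilon+|\theta|)$ for $|\theta|\le\pi$, where $\varepsilon=1-|a_j|$. The Lorentz norm of this function is at most $C$. Hence $\|\sqrt\tau\|_{2,1}\le Cn$. \qed

\head{Proof of Corollary \ref{cor}}
The hypothesis gives $\aol\ge1$, so Theorem~\ref{thm:main} provides a certificate at level $\alpha$. Problem \eqref{eq:mpc} is feasible exactly on the set $\Omega$ of Proposition~\ref{prop:easy}. Every feasible point has $(x,u)\in X\times U$, and \eqref{eq:ctrl} gives a feasible point at the next state. \qed

\head{Proof of Theorem \ref{thm:lower}}

\step{Closed loop.}
Let $\Omega$ be a nonempty robust controlled invariant set at level $\alpha$. Put $r_0=1$ and $r_j=\sup_\Omega|x^{(j)}|$. Choosing the worst sign of $\eta$ in \eqref{eq:cascade} gives
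\[
(1+\varepsilon_j)r_j-\varepsilon_jr_{j-1}+\varepsilon_j\alpha\le r_j ,
\]
that is, $r_j\le r_{j-1}-\alpha$. Since $r_n\ge0$, we get $\alpha\le1/n$.

\step{Open loop.}
Let $|\eta_t|\le1/4$. Put
\[
c_{ji}=\prod_{1\le l<i}\Big(1-\frac{\varepsilon_j}{\varepsilon_l}\Big),\qquad y^{(j)}=\sum_{i=1}^jc_{ji}\frac{\varepsilon_j}{\varepsilon_i}x^{(i)},\qquad\kappa_j=\sum_{i=1}^j(-1)^{i-1}c_{ji}.
\]
Since $1=c_{j1}>\dots>c_{jj}>c_{j,j+1}=0$, the map $x\mapsto y$ is invertible and $0\le\kappa_j\le1$. We also have $c_{ji}-c_{j,i+1}=c_{ji}\varepsilon_j/\varepsilon_i$. Summation by parts then gives
\[
y^{(j)}_{t+1}=(1+\varepsilon_j)y^{(j)}_t-\varepsilon_ju_t+\varepsilon_j\kappa_j\eta_{t+1},\qquad y_0^{(j)}=\varepsilon_j\kappa_j\eta_0 .
\]
Let $p_j(k)=\varepsilon_j(1+\varepsilon_j)^{-k-1}$, a probability distribution on $k\ge0$. For a bounded input, $y^{(j)}$ is bounded provided that
\begin{equation}\label{eq:match}
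\sum_kp_j(k)u_k=(1+\varepsilon_j)\kappa_j\sum_kp_j(k)\eta_k .
\end{equation}
The right side has modulus at most $1/2$.

Let $I_1=[0,72)$ and $I_j=[3\cdot24^{j-1},3\cdot24^j)$ for $j\ge2$. The mass of $p_j$ before $I_j$ is at most $3/24$. Its mass after $I_j$ is $(1+\varepsilon_j)^{-3/\varepsilon_j}\le1/8$. So in each row of the matrix $(p_j(I_i))_{j,i\le n}$, the diagonal entry is at least $3/4$ and the others add up to at most $1/4$. The matrix is therefore invertible, and its inverse has norm at most $2$ on $\ell^\infty$. Hence the $n$ equations \eqref{eq:match} have a solution with $|u_t|\le1$, constant on each $I_j$ and zero after $I_n$.

For this input, $y$ is bounded, and so is $x$. A bounded solution of \eqref{eq:cascade} satisfies
\[
x_t^{(j)}=\sum_kp_j(k)\big(x^{(j-1)}_{t+k}+(-1)^j\eta_{t+k+1}\big).
\]
By induction, $|x_t^{(j)}|\le1+j/4\le2n$. Thus the sequence is open-loop feasible, and $\aol\ge1/4$. \qed

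\end{document}
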